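# Neural networks with a normal random projection layer: a short proof of the dimension bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Normal random projection; Convexity; Neural network

**Abstract.** Skubalska-Rafajłowicz (2009) stated a condition on the dimension of a normal random projection under which a sigmoidal network approximately keeps its outputs. As printed, the statement is false for two or more hidden neurons: a maximum over the neurons has to be replaced by a sum. We give a short, self-contained proof of the corrected theorem, with the original numerical constants and without the logarithmic term in the number of neurons. The output error is bounded by a weighted average of identically distributed chi-squared deviations, so one Chernoff bound suffices. We also show that no smaller correction is possible.

## 1. Introduction

A random linear layer can reduce the input dimension of a feed-forward network. The inputs and the first-layer weights are multiplied by the same normal random matrix, as in the Johnson–Lindenstrauss lemma [2–4], and the rest of the network is kept. The main theorem of Skubalska-Rafajłowicz [1] specifies how many rows this matrix needs in order to preserve the outputs at $n$ given points. Its proof combines a tail bound for inner products, obtained by a long calculus argument, with a union bound over the hidden neurons.

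That union bound is misapplied, and **the theorem cannot be proved as printed**. We give a counterexample and prove the theorem with the smallest constant for which it holds. Our result contains the printed statement for one neuron, the neuron-by-neuron guarantee that the argument of [1] does yield, and the inner product lemma of [1].

The closest earlier work on networks is by Kabán and Thummanusarn [5]. They report that an earlier bound on the projection dimension disagrees with experiments. They give a bound that involves the Frobenius norm of the first-layer weights, does not depend on the number of neurons, and covers a wider class of random matrices. Independence of the width is therefore not new here.

Nor are our tools new. Polarization is standard in this subject [6,7]. Convexity was used in place of a union bound by Kane and Nelson [8] for matrix products and by Kabán [9] for a single inner product. Our simplification is to apply convexity once, to the absolute error of the whole network. This removes the inner product lemma, the separate Chernoff bounds for the two tails, and the union bound over neurons.

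Section 2 contains the theorem and its entire proof. Section 3 compares the proof with earlier ones. Section 4 shows that the correction is necessary, with one argument deferred to the Appendix.

## 2. Accuracy of a network with a random projection layer

Let $X\subset\mathbb R^d$ be compact, and let $f:\mathbb R\to\mathbb R$ be Lipschitz with constant $C_L>0$. In [1], $f$ is also *sigmoidal*, that is, nondecreasing with limits $\pm1$ at $\pm\infty$. Our proof does not need this. Let $S$ be a $k\times d$ matrix with independent $N(0,1)$ entries. The original and the projected networks are

$$y(x)=v_0+\sum_{i=1}^M v_i f(w_i^{\mathrm T}x), \tag{1}$$

$$y_S(x)=v_0+\sum_{i=1}^M v_i f\Big(\frac1k (Sw_i)^{\mathrm T}Sx\Big). \tag{2}$$

For given points $x_{(1)},\dots,x_{(n)}\in X$, the probability of failure is

$$P(\varepsilon)=\Pr\Big\{\max_{j\le n}|y(x_{(j)})-y_S(x_{(j)})|>\varepsilon\Big\}.$$

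Put

$$R_i=C_L|v_i|\,\|w_i\|\max_{x\in X}\|x\|,\qquad R=\max_i R_i,\qquad R_\Sigma=\sum_{i=1}^M R_i .$$

We assume $R_\Sigma>0$, since otherwise $y=y_S$ on $X$. Finally, let

$$\psi(\eta)=\frac{\eta^2}{4}-\frac{\eta^3}{6},\qquad h(\eta)=\frac{\eta-\log(1+\eta)}{2}.$$

For $\eta>0$, the function $h$ is increasing, and $h(\eta)>\psi(\eta)$ because $\log(1+\eta)<\eta-\eta^2/2+\eta^3/3$.

Theorem 1 of [1] claims that, for $\varepsilon\in(0,1)$ and $\delta>0$,

$$k\ge\frac{\log 2+\log M+\log n-\log\delta}{\psi(\varepsilon/R)}\quad\Longrightarrow\quad P(\varepsilon)<\delta, \tag{3}$$

where the denominator is tacitly positive. The correct statement has $R_\Sigma$ in place of $R$, and then $\log M$ can be dropped.

**Theorem 1.** *For every $k\ge1$ and $\varepsilon>0$,*

$$P(\varepsilon)\le 2n\exp[-k\,h(\varepsilon/R_\Sigma)]. \tag{4}$$

*In particular, $P(\varepsilon)<\delta$ whenever $\delta>0$, $\psi(\varepsilon/R_\Sigma)>0$ and*

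$$k\ge\frac{\log 2+\log n-\log\delta}{\psi(\varepsilon/R_\Sigma)}. \tag{5}$$

**Proof.** Fix $x\in X$ and let $A=\frac1kS^{\mathrm T}S-I$. For a vector $u$, let $\bar u$ be a fixed unit vector with $u=\|u\|\bar u$. Since $S\bar u$ is standard normal in $\mathbb R^k$, the variable

$$Z(u)=\bar u^{\mathrm T}A\bar u=\tfrac1k\|S\bar u\|^2-1$$

has the distribution of $Z=\chi_k^2/k-1$, whatever $u$ is.

*Step 1: the error is at most an average.* Put $p_i^\pm=(\bar w_i\pm\bar x)/2$. Then $\|p_i^+\|^2+\|p_i^-\|^2=1$ and, as $A$ is symmetric,

$$\bar w_i^{\mathrm T}A\bar x=\|p_i^+\|^2Z(p_i^+)-\|p_i^-\|^2Z(p_i^-).$$

The arguments of $f$ in (1) and (2) differ by $w_i^{\mathrm T}Ax$. Hence the Lipschitz condition gives

$$\frac{|y(x)-y_S(x)|}{R_\Sigma}\le\sum_i\frac{R_i}{R_\Sigma}\,|\bar w_i^{\mathrm T}A\bar x|\le\sum_{i,\pm}\lambda_i^\pm\,|Z(p_i^\pm)|, \tag{6}$$

where the weights $\lambda_i^\pm=R_i\|p_i^\pm\|^2/R_\Sigma$ are nonrandom, nonnegative and sum to $1$.

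*Step 2: one exponential moment.* For $g\sim N(0,1)$ and $|s|<1$ we have $E\,e^{sg^2/2}=(1-s)^{-1/2}$, so

$$E\,e^{ksZ/2}=\Big(\frac{e^{-s}}{1-s}\Big)^{k/2}=\exp\Big(\frac k2\sum_{l\ge2}\frac{s^l}{l}\Big).$$

For $t\in(0,1)$, the series is no larger at $s=-t$ than at $s=t$. Since $e^{|z|}\le e^z+e^{-z}$, it follows that

$$E\,e^{kt|Z|/2}\le2\Big(\frac{e^{-t}}{1-t}\Big)^{k/2}. \tag{7}$$

*Step 3: Markov's inequality.* Let $\eta=\varepsilon/R_\Sigma$ and $t=\eta/(1+\eta)$. By (6), Markov's inequality, the convexity of the exponential function, and (7),

$$
\begin{aligned}
\Pr\{|y(x)-y_S(x)|>\varepsilon\}
&\le e^{-kt\eta/2}\sum_{i,\pm}\lambda_i^\pm\,E\,e^{kt|Z(p_i^\pm)|/2}\\
&\le2\Big(\frac{e^{-t(1+\eta)}}{1-t}\Big)^{k/2}
=2\big((1+\eta)e^{-\eta}\big)^{k/2}=2e^{-kh(\eta)}.
\end{aligned}
$$

Adding these bounds over the $n$ points gives (4). Under (5) we have $kh(\eta)>k\psi(\eta)\ge\log(2n/\delta)$, so $P(\varepsilon)<\delta$. ∎

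The variables $Z(p_i^\pm)$ are in general dependent. The proof uses only their common marginal distribution.

For $M=1$, condition (5) is the condition in (3). For general $M$, the dimension prescribed in [1] gives the following guarantee.

**Corollary 1.** *Suppose that $\psi(\varepsilon/R)>0$ and that $k$ satisfies the condition in (3). With probability greater than $1-\delta$, the projection changes every term $v_if(w_i^{\mathrm T}x_{(j)})$ by at most $\varepsilon R_i/R\le\varepsilon$. On this event, every output $y(x_{(j)})$ changes by at most $\varepsilon R_\Sigma/R$.*

**Proof.** Neurons with $R_i=0$ cause no error. Apply Theorem 1 to each other neuron separately, with accuracy $\varepsilon R_i/R$ and failure probability $\delta/M$, and add the failure probabilities. ∎

## 3. Random projections of inner products: a short comparison

Take $M=n=1$, $v_1=1$, $f(z)=z$, $w_1=a$ and $X=\{b\}$, where $a,b$ are unit vectors. Then (4) gives

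$$\Pr\Big\{\Big|\frac1k(Sa)^{\mathrm T}Sb-a^{\mathrm T}b\Big|>\eta\Big\}\le2e^{-kh(\eta)}<2e^{-k\psi(\eta)},\qquad\eta>0. \tag{8}$$

Thus Lemma 1 of [1] is a special case of Theorem 1. We know of four earlier approaches to bounds of this kind.

* The proof in [1] computes the moment generating function of a product of normal variables with correlation $r$. For each tail, it maximizes the resulting exponent over $r$ by differentiating and locating roots. In Section 2 no correlation appears.
* The textbook proof [6,7] applies the two-sided bound for norms [3,4] to $a+b$ and $a-b$. This doubles the prefactor to $4$, so it does not recover (8).
* Tadić, Becker and Neville [10] use a rotation argument to obtain $2\exp[-k\eta^2/(4(1+\eta))]$. For $\eta<1/2$ this is weaker than $2e^{-k\psi(\eta)}$.
* Kabán [9] avoids the doubling by combining polarization with convexity inside the Chernoff bound. She states the bound $e^{-k\eta^2/8}$ for each tail. This is the argument closest to ours.

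(The account of the method of [9] is from memory, and that of [5] follows its abstract.)

The shortest route to the corrected theorem that we can assemble from these proofs has three stages. One runs Kabán's argument for each tail, keeping the exact exponent, then divides $\varepsilon$ among the neurons, and finally takes a union bound over them. In Section 2, the convexity step that this route already needs also absorbs the sum over neurons, and one choice of $t$ handles both signs of the error. So steps are removed, no new tool is added, and the conclusion improves by the term $\log M$.

Little of what remains can be avoided. By (9) below, the case $M=1$ of (3) already implies the chi-squared bound $\Pr\{|Z|>\eta\}\le2e^{-k\psi(\eta)}$ for $0<\eta<1$. Steps 2 and 3 are the classical Chernoff calculation for that bound. The whole network costs only inequality (6) and one use of convexity in addition.

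## 4. Necessity of the corrected constant

The proof in [1] bounds $\Pr\{\sum_i\Delta_i>\varepsilon\}$ by $\sum_i\Pr\{\Delta_i>\varepsilon\}$, where $\Delta_i\ge0$ is the error of the $i$th term. But a sum can exceed $\varepsilon$ when none of its terms does. The following networks show that the statement itself fails.

Given nonnegative numbers $R_1,\dots,R_M$, not all zero, and a unit vector $u$ in any dimension $d$, take

$$f(z)=\max(-1,\min(z,1)),\qquad X=\{u\},\qquad n=1,\qquad w_i=u/2,\qquad v_i=2R_i .$$

The function $f$ is sigmoidal with $C_L=1$, and the network has the prescribed values $R_i$. Substitution in (1) and (2) gives $y_S(u)-y(u)=R_\Sigma\min(Z(u),1)$. Hence

$$P(\varepsilon)=\Pr\{|Z|>\varepsilon/R_\Sigma\},\qquad0<\varepsilon<R_\Sigma. \tag{9}$$

**A counterexample to (3).** Let $M=1000$, all $R_i=1$, $\varepsilon=\delta=1/2$ and $k=200$. Then $R=1$ and $\psi(1/2)=1/24$. The condition in (3) holds, since $24\log4000<199.1$. By (9),

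$$1-P(\varepsilon)=\Pr\{|\chi^2_{200}-200|\le0.1\}.$$

The density of $\chi_2^2$ is at most $1/2$. The same is therefore true of $\chi^2_{200}$, which is a sum of independent $\chi_2^2$ and $\chi_{198}^2$ variables. The interval has length $0.2$, so $P(\varepsilon)\ge0.9>\delta$.

The same networks determine exactly which constants can stand in (3).

**Proposition 1.** *Fix nonnegative $R_1,\dots,R_M$, not all zero, and let $\rho>0$. Implication (3), with $\rho$ in place of $R$, holds for all sigmoidal networks with these values $R_i$ and all admissible $n,k,\varepsilon,\delta$ if and only if $\rho\ge R_\Sigma$.*

The proof is in the Appendix. In particular, the choice $\rho=R$ fails as soon as two of the $R_i$ are nonzero.

## 5. Conclusions

After scaling by $R_\Sigma$, the output error of a projected network is at most an average of copies of $|\chi_k^2/k-1|$. It therefore obeys the same Chernoff bound as the squared length of a single projected vector. This proves the theorem of [1] with the least possible correction of its constant, for every Lipschitz activation function. The number of neurons affects the bound only through $\sum_i|v_i|\,\|w_i\|$.

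## Appendix. Proof of Proposition 1

If $\rho\ge R_\Sigma$, then $h(\varepsilon/R_\Sigma)\ge h(\varepsilon/\rho)>\psi(\varepsilon/\rho)$, and the implication follows from (4).

For the converse we use the lower bound in Cramér's theorem [11, Theorem 2.2.3]. If $\xi_1,\xi_2,\dots$ are independent, identically distributed real random variables and $G\subset\mathbb R$ is open, then

$$\liminf_{k\to\infty}\frac1k\log\Pr\Big\{\frac1k\sum_{l=1}^k\xi_l\in G\Big\}\ge-\inf_{z\in G}\,\sup_{s\in\mathbb R}\big(sz-\log E\,e^{s\xi_1}\big).$$

For $\xi_1\sim\chi_1^2-1$ and $z>0$, the supremum is attained at $s=z/(2(1+z))$ and equals $h(z)$. Take $G=(\varepsilon/R_\Sigma,\infty)$ with $0<\varepsilon<R_\Sigma$. By (9), the network of Section 4 satisfies

$$P(\varepsilon)\ge\exp[-k\,h(\varepsilon/R_\Sigma)-o(k)],\qquad k\to\infty. \tag{10}$$

In particular, the exponent in (4) is exact in this range of $\varepsilon$.

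Now let $\rho<R_\Sigma$. As $\varepsilon\to0$, the ratio $h(\varepsilon/R_\Sigma)/\psi(\varepsilon/\rho)$ tends to $\rho^2/R_\Sigma^2<1$. We may therefore fix $\varepsilon\in(0,\min(1,R_\Sigma))$ with

$$0<h(\varepsilon/R_\Sigma)<\psi(\varepsilon/\rho).$$

Put $\delta_k=2M\exp[-k\psi(\varepsilon/\rho)]$. With $n=1$, $\delta=\delta_k$ and $\rho$ in place of $R$, the condition in (3) holds with equality. By (10), however, $P(\varepsilon)>\delta_k$ for all large $k$. ∎

## References

[1] E. Skubalska-Rafajłowicz, Neural networks with sigmoidal activation functions—dimension reduction using normal random projection, Nonlinear Analysis 71 (2009) e1255–e1263.

[2] W.B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemporary Mathematics 26 (1984) 189–206.

[3] P. Indyk, R. Motwani, Approximate nearest neighbors: Towards removing the curse of dimensionality, in: Proc. of STOC, 1998, pp. 604–613.

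[4] S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures and Algorithms 22 (2003) 60–65.

[5] A. Kabán, Y. Thummanusarn, Tighter guarantees for the compressive multi-layer perceptron, in: Theory and Practice of Natural Computing, Springer, 2018.

[6] R. Arriaga, S. Vempala, An algorithmic theory of learning: Robust concepts and random projection, in: Proc. of FOCS, 1999, pp. 616–623.

[7] S. Vempala, The Random Projection Method, American Mathematical Society, Providence, RI, 2004.

[8] D.M. Kane, J. Nelson, Sparser Johnson–Lindenstrauss transforms, Journal of the ACM 61 (2014), Article 4; arXiv:1012.1577.

[9] A. Kabán, Improved bounds on the dot product under random projection and random sign projection, in: Proc. of KDD, 2015.

[10] T. Tadić, C. Becker, J. Neville, Node similarities under random projections: Limits and pathological cases, in: Proc. of ICLR, 2025; arXiv:2404.10148.

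[11] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, New York, 1998.
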